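# Pricing with Means and Variances for Revenue Management under Arbitrarily Time-varying Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a seller must know about demand to price a finite inventory almost optimally over $T$ periods, when the demand distribution may change arbitrarily between periods. The fluid linear program uses only the means and loses $O(\sqrt T)$ against the optimal dynamic policy. We show that adding the variances reduces the loss to $O(\log^2T)$. No concavity, non-degeneracy or regularity in time is assumed, and the higher moments may be chosen by an adaptive adversary. Combined with posterior sampling, this replaces the term $S\sqrt T$ in the regret bound of Shimizu, Honda, Ito and Nakadai for $S$ seasons by $S\log^2T$. We also derive lower bounds of order $\sqrt T$ for policies that know only means, and $\sqrt{\log T/\log\log T}$ for policies that know two moments. Finally, re-solving the linear program in every period can lose $\Omega(T)$, which refutes a conjecture of the same authors. The main tool is an online coupling that keeps two martingales with equal conditional variances within polylogarithmic expected distance.

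## 1 Introduction and Motivation

In price-based revenue management (RM), a seller posts prices to sell a fixed stock before a deadline. The optimal policy solves a dynamic program whose input is the whole demand distribution at every price and period. The usual substitute is a fluid linear program (LP), whose input is only the mean demand.

Shimizu et al. [2024] studied this problem over $S$ seasons, with $K$ prices and unknown time-varying demand. Their algorithm TS-episodic solves the LP for one posterior sample per season and has Bayesian regret $O(T\sqrt{SK\log K}+S\sqrt T)$. They observe that the LP needs only expected demands, whereas the optimal policy depends on the distributions themselves. They leave two questions: can the term $S\sqrt T$ be avoided, and does the same bound hold for TS-dynamic, which re-solves the LP in every period?

The term $S\sqrt T$ is a planning loss, which remains after learning is complete. It vanishes if the planner is given the full distributions. We ask how little information is enough to make it negligible.

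Time variation is what makes this question hard. Sharp results for stationary demand exploit the structure of a single revenue curve. When every period has its own curve, the value function can develop new kinks in every period, and the variance can switch on and off with the price.

### 1.1 Our Contributions

Our main result is that a policy computed from means and variances earns within $O(\log^2T)$ of the optimal policy, simultaneously for all bounded demand models with those moments (Theorem 1). The bound does not depend on the inventory or the number of prices. The table summarizes the worst-case loss per season.

| Planner | Loss against the optimal policy |
|---|---|
| LP re-solved in every period | $\Theta(T)$ (Theorem 4) |
| Best use of the means | $\Theta(\sqrt T)$ (Theorem 3 and the classical LP bound) |
| Best use of the means and variances | $O(\log^2T)$ and $\Omega(\sqrt{\log T/\log\log T})$ (Theorems 1 and 3) |

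With posterior sampling, we obtain Bayesian regret $O(T\sqrt{SK\log(2K)}+S\log^2T)$ for every prior (Theorem 2). The planning bound extends to networks with well-conditioned demand covariances (Theorem 6).

The upper bounds rest on a tracking theorem (Theorem 5). A seller facing one demand process can reproduce *exactly* the law of the price path that any policy would generate under another process with the same two moments. Meanwhile, the two cumulative demands stay within $O(\log^2T)$ in expectation.

### 1.2 Literature Review and Distinctions

The $O(\sqrt T)$ fluid guarantee goes back to Gallego and van Ryzin [1997]. Under stationary demand, re-solving gives constant loss in several models [Jasin and Kumar, 2012; Bumpensanti and Wang, 2020; Wang and Wang, 2022]. Cooper [2002] gave a small example in which re-solving hurts. Theorem 4 shows that under time-varying demand it need not even be asymptotically optimal.

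Decisions based on a mean and a variance originate with Scarf [1958]; see van Eck et al. [2026] for recent work on static pricing. Our planner is a standard robust dynamic program [Iyengar, 2005]. What is new is that its conservatism over an entire season is only polylogarithmic.

The closest probabilistic results are rates in central limit theorems for controlled sums. For Lipschitz payoffs, Krylov [2020] obtained the rate $n^{-1/6}$, which is $T^{1/3}$ in our scaling. With vanishing third moments he obtained $n^{-1/4}$; see also Jakobsen et al. [2019]. Song [2026] obtained $(1+\log n)/\sqrt n$ in Peng's central limit theorem, where every step offers the same family of laws. These results compare optimal *values* of problems whose laws are known to the controller. We need one *policy* that works without knowing the laws, under arbitrary time variation.

The couplings of Komlós et al. [1975] have logarithmic error but look into the future, so a seller cannot use them. Our coupling keeps a conditional law close to a prescribed shape, in the spirit of Rogers and Pitman [1981]. Its analysis uses Lindeberg's method along the variance clock, as in Bolthausen [1982].

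The learning argument follows Russo and Van Roy [2014], with confidence widths in the style of Bubeck and Liu [2013]. We claim no novelty for it. See Goo and Hong [2026] for posterior sampling with exact planning in general MDPs.

## 2 Problem Setting

### 2.1 Revenue Management Process

A season has $T\ge2$ periods and starts with an integer inventory $n_0$. In period $t$:

1. The seller posts one of the prices $p_1,\dots,p_K\in[0,p_M]$, or a shut-off price that gives no demand and no revenue.
2. Under price $p_k$, she observes a demand $D_t\in\{0,\dots,\bar d\}$, drawn from $\mathcal D_{t,k}(\theta)$ independently of the past.
3. She earns $p_k\min(D_t,n_{t-1})$, and the inventory becomes $n_t=(n_{t-1}-D_t)^+$.

Let ${\rm Rev}^\pi(\theta)$ be the expected revenue of a policy $\pi$ in one season, and let ${\rm Rev}^*(\theta)=\max_\pi{\rm Rev}^\pi(\theta)$. The *loss* of $\pi$ is their difference.

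In the episodic problem, $\theta$ is drawn once from a prior, and $S$ seasons are played, each with fresh inventory. The Bayesian regret is $S\,\mathbb E\,{\rm Rev}^*(\theta)$ minus the expected total revenue.

### 2.2 Proposed Algorithms

Let $\mathcal M_{t,k}$ be the set of laws on $\{0,\dots,\bar d\}$ with the same mean $\lambda_{t,k}$ and the same variance as $\mathcal D_{t,k}(\theta)$. Put $V_{T+1}=0$ and

$$V_t(n)=\max_k\ \min_{F\in\mathcal M_{t,k}}\ \mathbb E_{D\sim F}\big[p_k\min(D,n)+V_{t+1}((n-D)^+)\big],\tag{1}$$

where the maximum includes the shut-off price. The **mean-variance policy** $\pi^{\rm mv}$ posts a maximizer in (1). Each inner problem is an LP with three equality constraints. The table has the same size as in exact dynamic programming, so the saving is in information rather than running time.

The learning algorithm **TS-moment** draws $\theta_s$ from the posterior at the start of season $s$. It then follows $\pi^{\rm mv}$ for the means and variances of $\theta_s$ throughout that season.

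## 3 Regret Analysis

In Theorems 1–4, $C$ and $c$ are positive absolute constants.

**Theorem 1.** *For every $\theta$, $K$ and $n_0$,*

$${\rm Rev}^*(\theta)-Cp_M\bar d\log^2T\ \le\ V_1(n_0)\ \le\ {\rm Rev}^{\pi^{\rm mv}}(\theta).$$

In particular, two demand models with the same means and variances have optimal revenues within $Cp_M\bar d\log^2T$ of each other.

**Remark 1.** The proof does not use independence. The law of $D_t$ may depend on the whole past, including finite-valued side signals, provided that it lies in $\mathcal M_{t,k}$. The benchmark may know this dependence and observe the signals.

**Theorem 2.** *For every prior, the Bayesian regret of TS-moment is at most*

$$Cp_M\bar d\,\big(T\sqrt{SK\log(2K)}+S\log^2T\big).$$

The next theorem shows that the variances are needed, and that some power of $\log T$ is needed in Theorem 1. Policies may randomize and use all observations made during the season.

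**Theorem 3.** *The following hold for all large $T$, with $\bar d\le3$.*

*(a) There are two models with the same means such that every policy has loss at least $c\,p_M\sqrt T$ in one of them.*

*(b) There is a family of models with the same means and variances such that every policy has loss at least $c\,p_M\sqrt{\log T/\log\log T}$ in one of them.*

By (a), the term $S\sqrt T$ is unavoidable for any algorithm that passes only sampled means to its planner at the start of each season.

In each period, TS-dynamic samples a parameter and solves the LP

$$\max_{x\ge0}\ \sum_{u\ge t}\sum_kp_k\lambda_{u,k}x_{u,k}\quad\text{subject to}\quad\sum_{u\ge t}\sum_k\lambda_{u,k}x_{u,k}\le n_{t-1},\qquad\sum_kx_{u,k}\le1\ \ (u\ge t).$$

It then posts $p_k$ with probability $x_{t,k}$. Shimizu et al. [2024, Remark 3] conjectured that its regret has the same order as that of TS-episodic.

**Theorem 4.** *There is a model with $K=\bar d=3$, $p_M=4$ and mean demands affine in $t/T$ for which TS-dynamic has regret at least $S(T/32-2\sqrt T)$, even when the prior is the point mass at the true model.*

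**Key Points in the Proof of Theorem 1.** The seller runs the optimal policy on a *virtual* demand process and posts its prices in the *real* market. Given the virtual history, we keep the discrepancy between the two cumulative demands close in law to a Cauchy distribution.

The heavy tail is the key. Mismatched third moments create, at distance $r$, a signed error of mass about $1/r$. A Cauchy law of width $h$ has mass about $h/r$ there, so it can absorb the error at every scale. Yet its mean absolute value, truncated at a polynomial range, is only $O(h\log T)$.

### 3.1 The Tracking Theorem and the Proof of Theorem 1

A *virtual process* draws outcomes $\omega_t$ from kernels $Q_t(\cdot\mid\omega_{<t})$ and has increments $\eta_t=\eta_t(\omega_{\le t})\in\mathbb R^d$. A *real process* draws increments $\xi_t\in\mathbb R^d$ from kernels $P_t(\cdot\mid\omega_{<t},\xi_{<t})$. All kernels have finite support.

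**Theorem 5.** *Suppose that $|\xi_t|,|\eta_t|\le1$. Suppose that, under their kernels, both have mean zero and the same covariance $\Sigma_t=\Sigma_t(\omega_{<t})$, and that $\Sigma_t\succeq({\rm tr}\,\Sigma_t)I/B$ for some $B\ge d$. Then there is a joint law, adapted to a filtration $(\mathcal F_t)$, such that:*

1. *given $\mathcal F_{t-1}$, the increment $\xi_t$ has law $P_t$;*
2. *given $\omega_{<t}$, the outcome $\omega_t$ has law $Q_t$;*
3. *every stopping time $\tau\le T$ of the sequence $(\omega_t)$ satisfies*

$$\mathbb E\Big|\sum_{t\le\tau}(\xi_t-\eta_t)\Big|\le C_{d,B}(\log T)^{(d+3)/2}.$$

For $d=1$, the covariance condition always holds with $B=1$. The theorem is proved in Appendices A and B.

*Proof of Theorem 1.* The second inequality follows by backward induction, since the true laws are feasible in (1).

For the first, let $\omega_t=D'_t$ be the demands in a season of the optimal policy under $\theta$. We may take this policy to be deterministic and to shut off at zero stock. Its action $k_t$ is then a function of $\omega_{<t}$, and $\sum_tD'_t\le n_0+\bar d$.

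In the real market, post $k_t$ and draw $D_t$ from a law attaining the inner minimum of (1) at $(t,k_t,n_{t-1})$, where $n_{t-1}$ is the real inventory. Apply Theorem 5 to

$$\xi_t=(D_t-\lambda_{t,k_t})/\bar d,\qquad\eta_t=(D'_t-\lambda_{t,k_t})/\bar d.$$

By property 1 and (1), the accumulated real revenue plus $V_{t+1}(n_t)$ is a supermartingale. So the expected real revenue is at most $V_1(n_0)$.

By properties 1 and 2,

$$\mathbb E\sum_tp_{k_t}D_t=\mathbb E\sum_tp_{k_t}\lambda_{t,k_t}=\mathbb E\sum_tp_{k_t}D'_t\ge{\rm Rev}^*(\theta).$$

The unmet real demand is $(\sum_tD_t-n_0)^+\le|\sum_t(D_t-D'_t)|+\bar d$. By property 3, its expectation is at most $C\bar d\log^2T$. Each unmet unit costs at most $p_M$. ∎

## 4 Conclusion

Under arbitrarily time-varying demand, means determine a near-optimal pricing policy only up to a loss of order $\sqrt T$, and frequent re-solving can make the loss linear. Means and variances determine one up to a polylogarithmic loss.

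Two questions remain. The first is the exact power of $\log T$, which lies between $1/2$ and $2$ for a single item. The second is whether the covariance condition can be removed for several items.

## References

- E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 1982.
- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.
- P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.*, 2020.
- W. L. Cooper. Asymptotic behavior of an allocation policy for revenue management. *Oper. Res.*, 2002.
- T. van Eck, P. Kleer and J. van Leeuwaarden. Mean-variance finite-menu pricing. arXiv:2611.36348, 2026.
- G. Gallego and G. van Ryzin. A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.*, 1997.
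- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- E. Jakobsen, A. Picarelli and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.
- S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*, 2012.
- J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 1975.
- N. V. Krylov. On Shige Peng's central limit theorem. *Stochastic Process. Appl.*, 2020.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- L. C. G. Rogers and J. W. Pitman. Markov functions. *Ann. Probab.*, 1981.
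- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
- K. Shimizu, J. Honda, S. Ito and S. Nakadai. Learning with posterior sampling for revenue management under time-varying demand. *IJCAI*, 2024.
- Y. Song. A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419, 2026.
- Y. Wang and H. Wang. Constant regret resolving heuristics for price-based revenue management. *Oper. Res.*, 2022.

## A Lemmas for Theorem 5

### A.1 Definitions

In Appendices A and B, the constants $c,C$ depend only on $d$ and $B$. We choose a large integer $m=m(d)$, then a large integer $a\ge2\sqrt d$, then a large constant $H$. A constant $C_a$ may also depend on $a$. Put

$$\Lambda=\log T,\qquad h=H\Lambda^{(d+1)/2},\qquad b=(2d+1)ma,\qquad\sigma_t^2={\rm tr}\,\Sigma_t\le1.$$

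We may assume that $T$ is large, since otherwise the independent coupling suffices. In particular, $b\le h\le T$.

We work on the torus $\mathbb R^d/\ell\mathbb Z^d$, where $\ell\in[T^2,2T^2]$ is a multiple of $b$. On the torus, $|x|$ is the distance to $0$. We write $\langle\mu,\Gamma\rangle=\int\Gamma\,d\mu$ and identify densities with measures.

Let $\kappa_r$ be the periodization of the Cauchy density $c_d\,r(r^2+|x|^2)^{-(d+1)/2}$. Let $\varphi_\Sigma$ be the periodization of the $N(0,\Sigma)$ density. For $1\le r\le\ell$,

$$\kappa_r*\kappa_h=\kappa_{r+h},\qquad\kappa_r(x)\asymp\frac r{(r+|x|)^{d+1}},\qquad|\nabla\kappa_r|\le\frac Cr\kappa_r.\tag{2}$$

Call $\Sigma$ *round* if $r^2:={\rm tr}\,\Sigma\ge a^2/2$ and $\Sigma\succeq r^2I/(4B)$. For round $\Sigma$,

$$|\nabla^j\varphi_\Sigma|\le Cr^{-j}\kappa_r\qquad(0\le j\le3).\tag{3}$$

These facts follow by summing their versions on $\mathbb R^d$ over the periods.

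Let $\nu$ be a translate of $\kappa_h$. A probability measure $\mu$ is *regular for $\nu$* if

- $\mu(J)\le C_0\nu(J)$ for every axis-parallel cube $J$ of side $a$, and
- $\mu(J')\ge c_0\nu(J')$ for every such cube $J'$ of side $ma$.

### A.2 Basic Lemmas

**Lemma 1.** *There are $m$, $\varepsilon>0$ and $0<c_0\le1\le C_0$, depending only on $d$, with the following property. Suppose that $E$ has eigenvalues in $[a^2/2,2a^2]$ and that $|\varphi_E*(\mu-\nu)(y)|\le\varepsilon\nu(y)$ at every integer point $y$. Then $\mu$ is regular for $\nu$.*

*Proof.* By (2), $\nu(y+x)\le C(1+|x|/a)^{d+1}\nu(y)$ for all $x,y$. Hence $\varphi_E*\nu\asymp\nu$. For small $\varepsilon$, this gives $\varphi_E*\mu(y)\asymp\nu(y)$ at integer points.

A cube $J$ of side $a$ contains an integer point $y$, and $\varphi_E(y-\cdot)\ge ca^{-d}$ on $J$. Thus $\mu(J)\le Ca^d\nu(y)\le C_0\nu(J)$.

Now let $y$ be an integer point nearest the center of $J'$. Extend $\mu$ periodically to $\mathbb R^d$ and cover the complement of $J'$ by cubes of side $a$. By the upper bound just proved, the complement contributes at most

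$$C\nu(y)\sum_{j\in\mathbb Z^d,\ |j|\ge m/4}(1+|j|)^{d+1}e^{-c|j|^2}$$

to $\varphi_E*\mu(y)$. For large $m$, this is less than half the total. So $\mu(J')\ge ca^d\nu(y)\ge c_0\nu(J')$. ∎

Partition the torus into *cells* of side $b$. The next lemma imitates a density by reweighting a regular measure, which may be singular.

**Lemma 2.** *If $\mu$ is regular for $\nu$, there is a linear map $f\mapsto\mathcal Rf$ such that, for every cell $J$ and every affine function $L$ on $J$,*

$$\int_JL\,\mathcal Rf\,d\mu=\int_JLf\,dx,\qquad\int_J|\mathcal Rf|\,d\mu\le C\int_J|f|\,dx,\qquad\sup_J|\mathcal Rf|\le\frac{C\int_J|f|\,dx}{\nu(J)}.$$

*Proof.* Let $J_0$ be the subcube of side $ma$ at the lowest corner of $J$, and let $J_i=J_0+2dma\,e_i$ for $1\le i\le d$. Let $z_i$ be the $\mu$-barycenter of $J_i$.

The matrix with columns $(z_i-z_0)/(2dma)$ is within $1/2$ of the identity in operator norm. Therefore the barycentric coordinates $L_0,\dots,L_d$ of the simplex $z_0,\dots,z_d$ are bounded by $C$ on $J$.

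Set $\mathcal Rf=\mu(J_i)^{-1}\int_JL_if\,dx$ on $J_i$, and $\mathcal Rf=0$ elsewhere in $J$. The identity follows from $L=\sum_iL(z_i)L_i$. The bounds follow from $|L_i|\le C$ and $\mu(J_i)\ge c_0\nu(J_i)\ge c\nu(J)$. ∎

**Lemma 3.** *Let $Y_s$ be martingale differences for the virtual process, with $|Y_s|\le\beta_s(|\eta_s|+\sigma_s)$ and $\beta_s$ predictable. Let $\lambda>0$ satisfy $\lambda\beta_s\le1/2$. With probability at least $1-2e^{-x}$, for all $t$,*

$$\Big|\sum_{s\le t}Y_s\Big|\le4\lambda\sum_{s\le t}\beta_s^2\sigma_s^2+\frac x\lambda.$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, the processes $\exp(\pm\lambda\sum Y_s-4\lambda^2\sum\beta_s^2\sigma_s^2)$ are supermartingales. Apply the maximal inequality. ∎

## B Proof of Theorem 5

**Step 1: the coupling.** Draw $X_0\sim\kappa_h$. On the torus, put

$$X_t=X_0+\sum_{s\le t}\xi_s,\qquad Z_t=\sum_{s\le t}\eta_s,\qquad\nu_t=\kappa_h(\cdot-Z_t).$$

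Let $\mathcal F_t=\sigma(X_0,\omega_{\le t},\xi_{\le t})$, and let $\mu_t$ be the conditional law of $X_t$ given $\omega_{\le t}$. Call $t$ *regular* if $\mu_t$ is regular for $\nu_t$. Time $0$ is regular because $\mu_0=\nu_0$.

Suppose that the joint law has been defined up to time $t-1$. For each possible value of $\omega_t$, let

$$f_t=\nu_t-\mathbb E_{Q_t}\nu_t.$$

This function has integral zero and $Q_t$-mean zero. By (2),

$$|f_t|\le Ch^{-1}(|\eta_t|+\sigma_t)\,\nu_{t-1}.\tag{4}$$

If $t-1$ is regular, put $g_t(\cdot,\omega_t)=\mathcal Rf_t$, using Lemma 2 for $\mu_{t-1}$. Otherwise put $g_t=0$. Then $|g_t|\le C/h\le1$, and

$$\sum_\omega g_t(x,\omega)Q_t(\omega)=0\ \text{ for all }x,\qquad\int g_t(x,\omega)\,\mu_{t-1}(dx)=0\ \text{ for all }\omega.$$

Given $\mathcal F_{t-1}$, draw independently

$$\xi_t\sim P_t,\qquad\omega_t\sim\big(1+g_t(X_{t-1},\cdot)\big)Q_t.$$

The first identity shows that the latter is a probability law. The second gives property 2. Property 1 holds by construction. By Bayes' rule, for bounded $\Gamma$,

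$$\langle\mu_t,\Gamma\rangle=\mathbb E\Big[\big(1+g_t(X_{t-1},\omega)\big)\int\Gamma(X_{t-1}+\xi)\,P_t(d\xi)\ \Big|\ \omega_{<t}\Big]_{\omega=\omega_t}.\tag{5}$$

Steps 2–4 show that, with probability at least $1-T^{-2}$, all times are regular.

**Step 2: one period.** Fix an integer point $y$ and a symmetric integer matrix $A$ with entries in $[-2T,2T]$. Put

$$A_s=A-\sum_{u\le s}\Sigma_u,\qquad r_s^2={\rm tr}\,A_s,\qquad\Gamma_s=\varphi_{A_s}(y-\cdot),\qquad w_s=\kappa_{r_s+h}(y-Z_{s-1}).$$

Call $s$ *admissible* if $A_s$ is round and $s-1$ is regular. This depends only on $\omega_{<s}$.

Let $s$ be admissible. Then $A_{s-1}$ is round too, and $r_s^2\le r_{s-1}^2\le2r_s^2$. We have $\Gamma_{s-1}(x)=\mathbb E\,\Gamma_s(x+\gamma)$ for $\gamma\sim N(0,\Sigma_s)$. The vectors $\gamma$, $\xi_s$ and $\eta_s$ have the same first two moments. So Taylor's formula, (2) and (3) give

$$|\mathbb E\,\Gamma_s(x+\zeta)-\Gamma_{s-1}(x)|\le C\sigma_s^2r_s^{-3}\kappa_{r_s}(y-x)\tag{6}$$

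when $\zeta$ is $\xi_s$ under $P_s$ or $\eta_s$ under $Q_s$, for every history.

The kernel $\kappa_{r_s}$ varies by a bounded factor on cubes of side $a$. Regularity therefore gives

$$\langle\mu_{s-1},\kappa_{r_s}(y-\cdot)\rangle\le C\langle\nu_{s-1},\kappa_{r_s}(y-\cdot)\rangle=Cw_s.$$

Insert (6) into (5), and into $\nu_s=f_s+\mathbb E_{Q_s}\nu_s$. Subtracting,

$$\big|\langle\mu_s-\nu_s,\Gamma_s\rangle-\langle\mu_{s-1}-\nu_{s-1},\Gamma_{s-1}\rangle-Y_s\big|\le C\sigma_s^2r_s^{-3}w_s,\tag{7}$$

where

$$Y_s=\langle g_s\mu_{s-1}-f_s,\Gamma_{s-1}\rangle+\langle f_s,\Gamma_{s-1}-\Gamma_s\rangle.$$

The constant in (7) does not depend on $a$ or $H$.

The variable $Y_s$ is linear in $f_s$, so it has mean zero given $\omega_{<s}$. In its first term, Lemma 2 allows us to subtract from $\Gamma_{s-1}$ its affine Taylor polynomial on each cell. The remainder is at most $C_ar_s^{-2}$ times the infimum of $\kappa_{r_s}(y-\cdot)$ over that cell. In its second term, $|\Gamma_{s-1}-\Gamma_s|\le Cr_s^{-2}\kappa_{r_s}(y-\cdot)$. With (4), this gives

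$$|Y_s|\le\beta_s(|\eta_s|+\sigma_s),\qquad\beta_s=C_ah^{-1}r_s^{-2}w_s.\tag{8}$$

**Step 3: a good event.** Apply Lemma 3 with $x=C\Lambda$ to two families of martingales:

- the coordinates of $\sum_{u=s}^t\eta_u$, for every start $s$ and every dyadic $\lambda\in[1/T,1/2]$;
- the sums of $Y_s\mathbf 1\{s\text{ is admissible},\ \lambda\beta_s\le1/2\}$, for every $y$, every $A$ and every dyadic $\lambda\in[1/T,T^{2d+3}]$.

There are at most $T^C$ of them. So all the bounds hold on an event $\mathcal E$ of probability at least $1-T^{-2}$. Optimizing $\lambda$ in the first family shows that on $\mathcal E$,

$$|Z_t-Z_{s-1}|\le C\Big(\Lambda\sum_{u=s}^t\sigma_u^2\Big)^{1/2}+C\Lambda\qquad(s\le t).\tag{9}$$

**Step 4: induction.** Fix an outcome in $\mathcal E$, and suppose that $0,\dots,t-1$ are regular. Obtain $A$ by rounding each entry of $a^2I+\sum_{u\le t}\Sigma_u$. Then $A_t$ has eigenvalues in $[a^2/2,2a^2]$. Every $A_s=A_t+\sum_{s<u\le t}\Sigma_u$ with $s\le t$ is round, so $1,\dots,t$ are admissible.

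Since $r_{s-1}^2-r_s^2=\sigma_s^2\le r_s^2$, comparison with an integral gives

$$\sum_{s\le t}\sigma_s^2r_s^{-2}\le C\Lambda,\qquad\sum_{s\le t:\ r_s\ge\rho}\sigma_s^2r_s^{-j}\le C\rho^{2-j}\quad(j=3,\ d+3).\tag{10}$$

Fix an integer point $y$ and put $R=h+|y-Z_t|$, so that $\nu_t(y)\asymp hR^{-d-1}$. Let $\rho=c_1R/\sqrt\Lambda$ for a small constant $c_1$.

If $r_s\le\rho$, then (9) and $h\ge H\Lambda$ give $|Z_t-Z_{s-1}|\le R/2$. Hence, by (2),

$$w_s\le C(r_s+h)R^{-d-1}\ \text{ if }r_s\le\rho,\qquad w_s\le Cr_s^{-d}\ \text{ if }r_s>\rho.\tag{11}$$

Using (10) and $r_s\ge a/\sqrt2$,

$$\sum_{s\le t}\sigma_s^2r_s^{-3}w_s\le C\Big(\Lambda+\frac ha\Big)R^{-d-1}+C\rho^{-d-1}\le C\Big(\frac1a+\frac1H\Big)\nu_t(y).\tag{12}$$

Both cases of (11) imply $w_s\le Cr_shR^{-d-1}$. So $\beta_s\le C_ar_s^{-1}R^{-d-1}$ by (8). Choose a dyadic $\lambda$ of order $R^{d+1}/C_a$ such that $\lambda\beta_s\le1/(2r_s)$ for all $s\le t$. The indicators in Step 3 then equal one up to time $t$, and

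$$\Big|\sum_{s\le t}Y_s\Big|\le\frac1\lambda\Big(\sum_{s\le t}\sigma_s^2r_s^{-2}+C\Lambda\Big)\le C_a\Lambda R^{-d-1}\le\frac{C_a}H\nu_t(y).\tag{13}$$

Sum (7) over $s\le t$ and use $\mu_0=\nu_0$, (12) and (13):

$$|\varphi_{A_t}*(\mu_t-\nu_t)(y)|\le\Big(\frac Ca+\frac{C_a}H\Big)\nu_t(y).$$

Choose $a$, and then $H$, so that the bracket is at most $\varepsilon$. By Lemma 1, $t$ is regular.

**Step 5: the distance.** At a regular time $t$, (2) gives $\int|x-Z_t|\,\mu_t(dx)\le Ch\Lambda$. At any time, the integral is at most $CT^2$. Since $\{\tau=t\}$ depends only on $\omega_{\le t}$,

$$\mathbb E|X_\tau-Z_\tau|\le Ch\Lambda+CT^2\,\mathbb P(\mathcal E^c)\le Ch\Lambda.$$

Likewise, $\mathbb E|X_0|\le Ch\Lambda$.

The vector $U=\sum_{t\le\tau}(\xi_t-\eta_t)\in\mathbb R^d$ projects to $X_\tau-Z_\tau-X_0$, and the two norms agree when $|U|<\ell/2$. Each of the two sums in $U$ is a stopped martingale, for $(\mathcal F_t)$ and for the virtual filtration respectively. So $\mathbb E|U|^2\le4T$, and $\mathbb E[|U|\mathbf 1\{|U|\ge\ell/2\}]\le8T/\ell$. Therefore $\mathbb E|U|\le Ch\Lambda=CH\Lambda^{(d+3)/2}$. ∎

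## C Proof of Theorem 2

Given the data before season $s$, the parameters $\theta_s$ and $\theta$ have the same law. Let $V$ solve (1) for $\theta_s$. By Theorem 1,

$$\mathbb E\,{\rm Rev}^*(\theta)\le\mathbb E\,V_1(n_0)+Cp_M\bar d\log^2T.$$

Backward induction gives $0\le V_t(n+1)-V_t(n)\le p_M$. Hence the bracket in (1) is $p_M$-Lipschitz in $D$. The sampled law is feasible in (1). Telescoping along the season therefore bounds $\mathbb E\,V_1(n_0)$ minus the season's expected revenue by

$$p_M\bar d\sum_t\mathbb E\,\|F^{\theta_s}_{t,k_t}-F^\theta_{t,k_t}\|_\infty,\tag{14}$$

where $F^\theta_{t,k}$ is the distribution function. Shut-off periods contribute zero.

Fix $t$ and $k$, and let $\delta_n$ be the uniform error of the empirical distribution function after $n$ samples. The inequality $\mathbb P(n\delta_n^2>x)\le2e^{-2x}$ [Massart, 1990] gives $\mathbb E\,e^{n\delta_n^2}\le3$. Given $\theta$, the sequence $n\delta_n$ is a submartingale. So

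$$\mathbb P\Big(\max_{n\le m}n\delta_n>x\sqrt m\Big)\le3e^{-x^2}.$$

Put $w(0)=1$. For $n\in(m/2,m]$, with $m\le2S$ a power of two, put $w(n)=2\sqrt{\log(4KS/m)/m}$. Integrating the tail gives

$$\mathbb E\max_{m/2<n\le m}(\delta_n-w(n))^+\le\frac{C\sqrt m}{KS}.$$

Let $N_{k,s}$ and $\hat F_{k,s}$ be the sample count and empirical distribution function at $(t,k)$ before season $s$. Put

$$W_s(\theta')=\max_k\big(\|F^{\theta'}_{t,k}-\hat F_{k,s}\|_\infty-w(N_{k,s})\big)^+.$$

Summing over $k$ and $m$ gives $\mathbb E\,W_s(\theta_s)=\mathbb E\,W_s(\theta)\le C/\sqrt S$. The norm in (14) is at most $2w(N_{k_t,s})+W_s(\theta)+W_s(\theta_s)$. Finally,

$$\sum_sw(N_{k_t,s})\le\min(K,S)+\sum_m\min(S,Km)\,w(m)\le C\sqrt{SK\log(2K)},$$

because the terms decay geometrically on both sides of $m=S/K$. Sum over $t$. ∎

## D Proof of Theorem 3

Periods without demand can be appended to reach any larger horizon. Demands that are not specified are zero.

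### D.1 Means Only

Take $T=n_0=2m$ and prices $1$ and $4$. In the first $m$ periods, the demand at price $1$ is one unit. In the last $m$ periods, the demand at either price is $1$ under $\theta$, and uniform on $\{0,2\}$ under $\theta'$.

Let $z$ be the number of first-half sales that the policy declines. Its law is the same in both models. The loss under $\theta$ is at least $\mathbb Ez$.

Under $\theta'$, the best revenue given $z$ is $5m+G(z)$, where $G(z)=-z+4\,\mathbb E\min(z,W)$ and $W$ is a sum of $m$ independent signs. We have $G(z)\le G(0)+3z$. For $z^*=\lfloor\sqrt m/2\rfloor$, the central limit theorem gives

$$G(z^*)-G(0)\ge z^*\big(4\,\mathbb P(W\ge z^*)-1\big)\ge c\sqrt m.$$

So the loss under $\theta'$ is at least $c\sqrt m-3\,\mathbb Ez$. One of the two losses is at least $c\sqrt m/4$. ∎

### D.2 Means and Variances

**The instance.** Let $q$ be large, and let $J=\lfloor c_1q^2\rfloor$ for a small constant $c_1$. The prices are $1,\dots,q$ and two copies of $q+1$. (Perturbing one copy by $T^{-2}$ changes revenues by $o(1)$.)

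The season runs through phases $j=J,J-1,\dots,1$. With $L_j=q^{4j}$, phase $j$ has two parts.

- First come $L_j^2$ *noisy* periods. One copy of the top price has demand law $F^+=\frac14\delta_0+\frac34\delta_2$, and the other has $F^-=\frac34\delta_1+\frac14\delta_3$.
- Then comes a *clearance*. For each $i\le q$, it has $L_j$ periods with unit demand at price $i$.

Both $F^\pm$ have mean $3/2$ and variance $3/4$. Assign them to the two copies by an independent fair coin in each period. A policy that does not know the coins faces independent ${\rm Bin}(3,1/2)$ demands. Let $U_t$ be the optimal value function of this averaged model.

It suffices to show that a seller who knows the coins earns at least $U_1(n_0)+cJ$. Indeed, $\log T\asymp q^2\log q$, so $J\asymp p_M\sqrt{\log T/\log\log T}$.

**The averaged model.** Extend $U_t(n)=(q+1)n$ to $n<0$, and write $\Delta U(n)=U(n)-U(n-1)$. Backward induction shows that the slopes $\Delta U_t$ decrease from $q+1$ to $0$. A noisy period gives $U_t(n)=\frac32(q+1)+\mathbb E\,U_{t+1}(n-D)$. A clearance period at price $i$ inserts one slope $i$ into the sorted sequence.

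View $\Delta U_t/(q+1)$ as the survival function of a random variable. Backward in time, the clearance of phase $j$ moves this variable by at most $qL_j$. The noisy part adds an independent variable of standard deviation at most $L_j$. So at the end of phase $j$, its mean absolute deviation is $O(qL_{j-1})$. Consequently, only $O(q^2L_{j-1})=O(L_j/q^2)$ slopes lie in $[1,q]$.

Fix $j$, write $L=L_j$, and let $W$ be the value function at the start of its clearance. Each slope $i\in\{1,\dots,q\}$ occurs at least $L$ times in $W$, so

$$|\Delta W(n)-\Delta W(n')|\le1+|n-n'|/L.\tag{15}$$

The measure $-\Delta^2W$ has total mass $q+1$. For some $x_0$, it has mass $1$ within $O(L/q^2)$ of each point $x_0+iL$, $1\le i<q$. The remaining mass lies outside the range of these points.

Consider a noisy period $t$ followed by $u$ more, where $u/L^2\in[1/3,2/3]$. Call it a *middle* period. Put $v=3u/(4L^2)$, and let $\phi_v$ be the $N(0,v)$ density. Fourier inversion shows that the ${\rm Bin}(3u,1/2)$ mass function $\beta$ satisfies

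$$L^2\Delta\beta(x)=\phi_v'\big((x-3u/2)/L\big)+O(1/L),\qquad|\Delta^2\beta|\le CL^{-3}.$$

Convolve with $\Delta^2W$ and write $z=(n-3u/2-x_0)/L$. As $q\to\infty$, uniformly for $z\in[q/8,7q/8]$,

$$L^2\Delta^3U_{t+1}(n)=-\sum_{i\in\mathbb Z}\phi_v'(z-i)+o(1).\tag{16}$$

Also, $|\Delta^4U_{t+1}|\le Cq/L^3$ everywhere.

**The informed seller.** She follows the averaged model's optimal policy and picks a copy of the top price at random, except in middle periods. There she picks the law $F^\pm$ with the larger value of $\mathbb E\,U_{t+1}(n-D)$. By telescoping, her expected revenue is

$$U_1(n_0)+\frac18\sum_{t\text{ middle}}\mathbb E\,|\Delta^3U_{t+1}(n_{t-1})|.$$

During the noisy part, $z$ is a martingale with steps $O(1/L)$ and conditional variance $3/(4L^2)$. By the martingale central limit theorem, its displacement up to a middle period is asymptotically normal, with variance in $[1/4,1/2]$. The sum in (16) is a nonzero smooth periodic function, uniformly in $v\in[1/4,1/2]$. So the phase contributes at least a constant $c>0$ whenever $z$ starts in $[q/5,4q/5]$.

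Let $y_j$ be the slope of the value function at the current inventory when phase $j$ starts. By (15), the condition on $z$ holds if $y_j\in[q/4,3q/4]$. Choose $n_0$ so that $|y_J-q/2|\le1$.

Over the noisy part, the change in the current slope has conditional mean $O(q/L_j)$, by the bound on $\Delta^4U$. Its conditional variance is $O(1)$, by (15). The slope before an optimal clearance lies between the two slopes adjacent to the inventory after it. For $j>1$, these differ by $O(q/L_{j-1})$, because the next phase begins with a binomial smoothing.

Hence $y_j-y_J$ is a martingale of variance $O(J)$, plus $o(1)$. For small $c_1$, Chebyshev's inequality gives $\mathbb P(y_j\in[q/4,3q/4])\ge1/2$ for every $j$. The total gain is at least $cJ/2$. ∎

## E Proof of Theorem 4

Let $n_0=T$ and $u=t/T$. The prices $2,3,4$ have mean demands $3-u$, $1$ and $(1-u)/2$. The demand at price $3$ is uniform on $\{0,2\}$. The other laws are arbitrary on $\{0,\dots,3\}$ with the stated means.

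In each period, the LP revenue as a function of planned consumption is concave and has three linear pieces:

- slope $4$, up to consumption $(1-u)/2$;
- slope $4-2/(1+u)\in(2,3]$, up to consumption $1$;
- slope $2-1/(2-u)\in[1,3/2)$, up to consumption $3-u$.

The LP fills the pieces of all remaining periods in order of decreasing slope. The second slope increases strictly with time and the third decreases strictly. So the current period has the last second piece and the first third piece.

Let $e_t=n_{t-1}-(T-t+1)$, which is an integer. There are three cases.

- If $e_t\le-1$, the current second piece is empty, and price $3$ is not posted.
- If $e_t\ge1$, price $2$ is posted with probability at least $1/2$.
- If $e_t=0$ and $t<T$, price $3$ is posted, and then $e_{t+1}=\pm1$.

Thus, in any two consecutive periods, an action other than price $3$ occurs with probability at least $1/2$.

The expected revenue is at most $\frac74n_0+\sum_t\mathbb E[(p_{k_t}-\frac74)\lambda_{t,k_t}]$. The quantity in brackets is $5/4$ at price $3$ and at most $9/8$ for every other action. So TS-dynamic earns at most $3T-\lfloor T/2\rfloor/16$ per season. Posting price $3$ throughout earns at least $3T-\frac32\sqrt T$. ∎

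## F Extension to Multiple Items

There are $d$ items and $M$ resources. One unit of item $i$ uses $a_{ij}\in\mathbb Z_{\ge0}$ units of resource $j$, whose initial stock is $n_{0,j}$. Each action $k$ is a price vector and generates a demand vector in $\{0,\dots,\bar d\}^d$.

Before any period, the seller may permanently withdraw items, after which their demand is ignored. The other requested units are processed in a fixed order and served when resources suffice.

Define $\pi^{\rm mv}$ as in (1). The state now consists of the stocks and the set of items on offer, and $\mathcal M_{t,k}$ fixes the mean vector and the covariance matrix $\Sigma_{t,k}$.

**Theorem 6.** *If $\Sigma_{t,k}\succeq({\rm tr}\,\Sigma_{t,k})I/B$ for all $t$ and $k$, then the loss of $\pi^{\rm mv}$ is at most $Cp_M\bar d(\log T)^{(d+3)/2}$. Here $C$ depends only on $d$, $M$, $B$ and $\bar a=\max a_{ij}$.*

*Proof.* Couple the virtual optimal policy with the minimizing real laws as in Theorem 1, scaling increments by $\bar d\sqrt d$. The real seller copies the virtual prices and withdrawals. As before, her expected revenue is at most the initial value of the recursion, which $\pi^{\rm mv}$ guarantees. The expected value of her requests is at least ${\rm Rev}^*(\theta)$. It remains to bound the number of refused units.

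Once a unit of an item is refused, that item can never be served again. So we may assume that the virtual policy withdraws it after that period. Let $\tau_i$ be the last period in which item $i$ is on offer. This is a virtual stopping time.

Let $Y_i$ and $Y'_i$ be the real and virtual demands for item $i$ through $\tau_i$. Then $\sum_ia_{ij}(Y'_i-\bar d)\le n_{0,j}$. By Theorem 5,

$$\mathbb E|Y_i-Y'_i|\le C\bar d(\log T)^{(d+3)/2}.$$

Charge each refused real unit to a resource that was insufficient for it. If some unit is charged to $j$, then more than $n_{0,j}-\bar a$ units of $j$ were consumed. So the number of units charged to $j$ is at most

$$\Big(\sum_ia_{ij}Y_i-n_{0,j}+\bar a\Big)^+\le\sum_ia_{ij}\big(|Y_i-Y'_i|+\bar d\big)+\bar a.$$

Take expectations, sum over $j$ and multiply by $p_M$. ∎
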